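\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[left=1in,right=1in,top=1in,bottom=1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\tH}{\widetilde H}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\allowdisplaybreaks

\title{The Hammersley--Clifford Theorem Beyond Domain Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{A criterion for inner and outer graphical models to agree}

Zhang and Wang (2020), discussing the graphical models for extremes of Engelke and Hitz (2020), gave two meanings to conditional independence on a domain $\Omega$ that is not a product. The \emph{inner} version asks for conditional independence on every product subset of $\Omega$. The \emph{outer} version asks that the law be the restriction of a conditionally independent law on a product space. For a graph, the statement that inner implies outer is the theorem of Hammersley and Clifford (1971) with $\Omega$ in place of a product space. This paper determines when that statement is true, for finite or $\sigma$-finite measures with a positive density on an arbitrary Borel set $\Omega$. Among domains with the intersection property, it holds for all graphs if and only if almost every section with $m\ge2$ free coordinates has no homology in degrees up to $m/2$, in the sense of Definition~\ref{def:hom}. A refinement characterizes the supports on which the ordinary Hammersley--Clifford theorem holds once an unconstrained binary variable is adjoined.

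Let $V=\{1,\ldots,d\}$, and let $X_i$ be a standard Borel space with a $\sigma$-finite measure $\mu_i$, for $i\in V$. Write $X_U$ and $\mu_U$ for the products over $U\subset V$. Nothing below changes if $\mu_i$ is replaced by an equivalent measure, so we take each $\mu_i$ to be a probability. Let $\Omega\subset X_V$ be a Borel set of positive measure. A \emph{density on $\Omega$} is a Borel function $f:\Omega\to(0,\infty)$, not necessarily integrable.

\begin{definition}
Let $G$ be a graph on $V$ and $f$ a density on $\Omega$.
\begin{itemize}
\item[(a)] The density $f$ is \emph{inner Markov} for $G$ if, for every non-edge $\{i,j\}$,
\begin{equation}\label{eq:cross}
f(x_i,x_j,b)\,f(x_i',x_j',b)=f(x_i,x_j',b)\,f(x_i',x_j,b)
\end{equation}
for almost all $(x_i,x_i',x_j,x_j',b)$ such that the four arguments lie in $\Omega$. Here $b\in X_{V\setminus\{i,j\}}$.
\item[(b)] The density $f$ is \emph{outer Markov} for $G$ if $f(x)=\prod_C\psi_C(x_C)$ almost everywhere on $\Omega$, where $C$ runs over the cliques of $G$ and the $\psi_C:X_C\to(0,\infty)$ are Borel.
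\end{itemize}
\end{definition}

\begin{remark}\label{rem:zw}
Suppose $f$ is a probability density and $\Omega$ is a countable union of Borel product sets, as is every open subset of $\R^d$ and every subset of a countable space. Then \eqref{eq:cross} is exactly Zhang and Wang's inner independence of $Y_i$ and $Y_j$ given the other variables; see Section~\ref{sec:last}. In (b), the product $\prod_C\psi_C$ is the density of their latent law. It serves all statements of the graph at once, and it may have infinite mass. Clearly (b) implies (a).
\end{remark}

\begin{definition}\label{def:hom}
Let $T\subset V$ with $|T|\ge2$.
\begin{itemize}
\item[(a)] For $Z\subset X_T$, let $\Sigma(Z)$ be the simplicial complex whose faces are the partial configurations $x_P$, where $x\in Z$ and $P\subset T$. The vertices of $x_P$ are the pairs $(i,x_i)$, $i\in P$. Let $C_\bullet(Z)$ be its augmented chain complex over $\Q$, with $C_\bullet(\emptyset)=0$. If $|T|=2$, add a generator of degree two for each \emph{rectangle} $(x,x';y,y')$ whose four corners lie in $Z$, with boundary $(x,y)-(x',y)-(x,y')+(x',y')$. Write $\tH_n(Z)$ for the homology of $C_\bullet(Z)$.
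\item[(b)] Let $b$ have law $\mu_{V\setminus T}$. For $i\in T$, let $D_i$ be the set of values of an infinite i.i.d.\ sequence from $\mu_i$, all these variables being independent. We call $D=(D_i)_{i\in T}$ a \emph{sample}, and put
\[
\Omega_b[D]=\Big\{x\in\prod_{i\in T}D_i:\ (x,b)\in\Omega\Big\}.
\]
The domain $\Omega$ is \emph{$(T,n)$-acyclic} if $\tH_n(\Omega_b[D])=0$ almost surely.
\end{itemize}
\end{definition}

On countable spaces with counting measure, $D_i=X_i$ almost surely. The condition then says simply that $\tH_n$ vanishes for every section $\Omega_b=\{x\in X_T:(x,b)\in\Omega\}$.

We say that $\Omega$ has the \emph{intersection property} if any function on $\Omega$ that is almost everywhere a Borel function of $x_U$, and also of $x_{U'}$, is almost everywhere a Borel function of $x_{U\cap U'}$. This is the connectedness condition behind the intersection axiom of conditional independence; compare Peters (2015). We write $\Omega\times\{0,1\}$ for the domain with one further, unconstrained, binary variable $x_0$.

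\begin{theorem}\label{thm:all}
The following are equivalent.
\begin{itemize}
\item[(a)] $\Omega$ has the intersection property, and for every graph on $V$, every inner Markov density on $\Omega$ is outer Markov.
\item[(b)] For every graph on $V\cup\{0\}$, every inner Markov density on $\Omega\times\{0,1\}$ is outer Markov.
\item[(c)] $\Omega$ is $(T,n)$-acyclic whenever $|T|\ge2$ and $0\le n\le|T|/2$.
\end{itemize}
\end{theorem}

\begin{remark}
No regularity of $\Omega$ or $f$ is assumed, but singular laws are not covered. When (c) fails, the counterexample that we construct may have infinite mass. On countable spaces every density becomes summable after multiplication by rapidly decreasing functions of single variables, so there all our equivalences hold for probability laws alone. The binary variable in (b) excludes degenerate cases. On $\Omega=\{(0,0),(1,1)\}$ every density is outer Markov, but on $\Omega\times\{0,1\}$ the density $\exp(x_0x_1)$ is inner and not outer Markov for the graph without edges.
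\end{remark}

The threshold $|T|/2$ is visible in a small example. Let $\Omega$ be $\{0,1\}^d$ without its two constant vectors, where $d\ge3$. Then $\Sigma(\Omega)$ is a $(d-1)$-sphere with two opposite facets removed, so its only homology is in degree $d-2$. Every proper section is a cube with at most one point removed, and satisfies (c). Hence inner implies outer for all graphs exactly when $d\ge5$. For $d=4$ the four-cycle fails: its inner Markov log-densities are defined by $4$ linear equations in $14$ unknowns, while the outer ones form a space of dimension at most $9$.

Every degree up to the threshold matters. Let $d\ge3$ and $1\le n\le d/2$, and let $\Omega$ consist of the words of length $d$ over $n+2$ symbols that omit some symbol. Cover $\Sigma(\Omega)$ by the $n+2$ subcomplexes of partial words omitting a given symbol. These have no common vertex. Every other intersection of them is a join of $d$ nonempty finite sets, and has no reduced homology below degree $d-1$. By the nerve theorem, $\Sigma(\Omega)$ has the homology of an $n$-sphere up to degree $d-2$. For a nonempty proper section the corresponding nerve is a simplex. In a two-dimensional section, every point spans a rectangle with $(s,s)$, where $s$ is one of the fixed symbols. So exactly one condition in (c) fails, namely $(V,n)$-acyclicity.

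The number $\lfloor|T|/2\rfloor$ counts disjoint pairs in $T$. Theorem~\ref{thm:match} gives the exact criterion when some edges are known to be present.

\begin{theorem}\label{thm:match}
Let $G_0$ be a graph on $V$, and let $\nu(T)$ be the largest number of pairwise disjoint non-edges of $G_0$ within $T$. The following are equivalent.
\begin{itemize}
\item[(a)] For every graph $G$ on $V\cup\{0\}$ containing the edges of $G_0$, every inner Markov density on $\Omega\times\{0,1\}$ is outer Markov.
\item[(b)] This holds for those $G$ in (a) whose non-edges within $V$ are pairwise disjoint.
\item[(c)] $\Omega$ is $(T,n)$-acyclic whenever $|T|\ge2$ and $0\le n\le\nu(T)$.
\end{itemize}
\end{theorem}

Ordinary conditional independence is a special case. Extend a density by zero outside its domain. It is \emph{pairwise Markov} if \eqref{eq:cross} holds almost everywhere on the whole product for every non-edge; for probability densities this is the usual notion. It \emph{factorizes} if, almost everywhere on the whole product, it is a product of nonnegative clique functions. Call $\{i,j\}$ \emph{separable} if the indicator $1_\Omega$ satisfies \eqref{eq:cross} almost everywhere on the whole product. This means that almost every section in the coordinates $i,j$ is a product set, up to a null set. Let $G_\Omega$ be the graph whose non-edges are the separable pairs.

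\begin{corollary}\label{cor:classical}
Every pairwise Markov density on $\Omega\times\{0,1\}$ factorizes, for every graph on $V\cup\{0\}$, if and only if both of the following hold:
\begin{itemize}
\item[(i)] $1_\Omega$ factorizes according to $G_\Omega$;
\item[(ii)] $\Omega$ is $(T,n)$-acyclic whenever $|T|\ge2$, $n\ge0$, and $T$ contains $n$ disjoint separable pairs.
\end{itemize}
\end{corollary}

For real-valued variables there is a sufficient condition that needs no homology.

\begin{theorem}\label{thm:euclid}
Let $\Omega\subset\R^d$ be open and nonempty, with Lebesgue measure in each coordinate. Suppose its intersection with every axis-parallel affine subspace of dimension at least two, including $\R^d$, is connected or empty. Then the statements of Theorem~\ref{thm:all} hold. In particular, inner Markov implies outer Markov for every graph.
\end{theorem}

This covers open convex sets, and such sets with a compact convex subset removed. It also covers every exceedance region $\{x\in(0,\infty)^d:r(x)>1\}$ of a continuous risk function $r$ that is nondecreasing in each coordinate, since two points of a section are joined through their coordinatewise maximum. Engelke and Hitz's domain is the case $r(x)=\max_ix_i$. The word ``every'' cannot be weakened to ``almost every'': the complement in $\R^4$ of the closed positive and negative orthants reproduces the binary example above.

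Latent laws of infinite mass cannot be avoided, even on Engelke and Hitz's domain.

\begin{prop}\label{prop:pareto}
Let $\mathbf Y$ be multivariate Pareto on $\Omega=[0,\infty)^d\setminus[0,1]^d$, with density proportional to a positive continuous function $\lambda$ on $(0,\infty)^d$ that is homogeneous of degree $-(d+1)$. Let $A,B,C$ be nonempty sets partitioning $V$. There is no random vector $\mathbf W$ with $P(\mathbf W\in\Omega)>0$ such that $\mathbf W_A$ and $\mathbf W_C$ are independent given $\mathbf W_B$ and $(\mathbf W\mid\mathbf W\in\Omega)$ has the law of $\mathbf Y$.
\end{prop}

Such a $\mathbf Y$ can satisfy extremal conditional independence. So for $B\ne\emptyset$, Proposition~1 of Zhang and Wang (2020) does not hold with a latent probability law.

The closest earlier results are the following. Moussouris (1974) showed that the Hammersley--Clifford theorem can fail without positivity. On finite spaces, Geiger, Meek and Sturmfels (2006) characterized the individual laws that factorize by toric equations and a support condition, which is (i) in Corollary~\ref{cor:classical}. Chandgotia and Meyerovitch (2016) compared Markov and Gibbs specifications as vector spaces, and Chandgotia (2017) showed that folding preserves their equality on bipartite graphs. Kahle and Sullivant (2024) proved the theorem for binary variables supported on a natural distributive lattice. For those supports $\Sigma(\Omega)$ is Cohen--Macaulay (Herzog and Hibi, 2005), so they satisfy Theorem~\ref{thm:all}(c). Indeed, by Reisner (1976), the Cohen--Macaulay property is $(T,n)$-acyclicity for all $n\le|T|-2$, and the rectangle condition is automatic for binary variables. Engelke and Hitz (2020) and Engelke, Ivanovs and Strokorb (2022) proved factorization theorems for decomposable graphs on punctured spaces. For two discrete variables, Emerson (2026) counts non-local compatibility constraints by a first homology group, an idea close to our case $|T|=2$.

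\section{Proofs of theorems}

Let $\cA(U)$ be the space of functions on $\Omega$, modulo null sets, that are Borel functions of $x_U$. For $F\subset V$, put $\cA^F=\sum_{i\in F}\cA(V\setminus i)$. Section~\ref{sec:alg} reduces the problem to the exactness of some complexes built from these spaces. It uses the method of Hochster's formula (Hochster, 1977), in the form suggested by squarefree modules (Yanagawa, 2000). Section~\ref{sec:sample} relates that exactness to Definition~\ref{def:hom}. Studying a measurable set through a sampled array is an idea from graph limits (Lov\'asz and Szegedy, 2006).

\subsection{An algebraic lemma}\label{sec:alg}

Fix $G_0$ and $\nu$ as in Theorem~\ref{thm:match}. A \emph{complex on $V$} is a nonempty family $\Delta$ of subsets of $V$ that is closed under taking subsets; it need not contain every singleton. Its \emph{missing sets} are the minimal sets not in $\Delta$. Put $\Delta_T=\{U\in\Delta:U\subset T\}$ and $\cA_\Delta=\sum_{U\in\Delta}\cA(U)$. Call $\Delta$ \emph{admissible} if each missing set is a singleton or a non-edge of $G_0$. We study the identity
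\begin{equation}\label{eq:P}
\bigcap_{F\text{ missing}}\cA^F=\cA_\Delta ,
\end{equation}
in which the inclusion $\supset$ always holds.

A \emph{diagram} $M$ consists of real vector spaces $M(U)$, $U\subset V$, with compatible linear maps $M(U)\to M(U')$ for $U\subset U'$. Thus $\cA$ is a diagram with injective maps. For $T\subset V$, let $K_TM$ be the cochain complex with terms
\[
K_T^pM=\bigoplus_{P\subset T,\ |P|=p}M\big((V\setminus T)\cup P\big)
\]
and the usual alternating-sum differential.

\begin{lemma}\label{lem:alg}
Consider the condition
\begin{equation}\label{eq:K}
H^{n+1}(K_T\cA)=0\qquad\text{whenever }0\le n\le\min\{\nu(T),|T|-2\}.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{eq:K} holds, then \eqref{eq:P} holds for every admissible $\Delta$.
\item[(ii)] If \eqref{eq:P} holds for every admissible $\Delta$ with pairwise disjoint missing sets, then \eqref{eq:K} holds.
\item[(iii)] If $G_0$ has no edges, and \eqref{eq:P} holds whenever the missing sets are all singletons or all pairs, then \eqref{eq:K} holds.
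\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a resolution.} For a vector space $E$, let $I_T(E)$ be the diagram equal to $E$ on the sets disjoint from $T$ and to $0$ elsewhere, with identity maps between the copies of $E$. A morphism $M\to I_T(E)$ is the same as a linear map $M(V\setminus T)\to E$. The complex $K_TI_{T'}(E)$ is zero unless $T'\subset T$, and it is then the augmented cochain complex of the simplex on $T\setminus T'$. So it is exact if $T'\ne T$, and it is $E$ in degree zero if $T'=T$.

Starting from $M^0=\cA$, define
\[
E^p_T=H^0(K_TM^p)\subset M^p(V\setminus T),\qquad I^p=\bigoplus_{T\subset V}I_T(E^p_T).
\]
Linear projections $M^p(V\setminus T)\to E_T^p$ give a morphism $M^p\to I^p$ that is an isomorphism on each $H^0(K_T\,\cdot)$. It is injective. Otherwise, take a maximal set $V\setminus T$ on which its kernel is nonzero; the kernel there would lie in $E^p_T$, where the morphism is injective. Define $M^{p+1}$ by the exact sequence
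\begin{equation}\label{eq:ses}
0\to M^p\to I^p\to M^{p+1}\to0 .
\end{equation}
The long exact sequence gives $H^k(K_TM^{p+1})\cong H^{k+1}(K_TM^p)$ for $k\ge0$. Hence
\begin{equation}\label{eq:E}
E^p_T\cong H^p(K_T\cA).
\end{equation}
In particular, $E_T^p=0$ for $p>|T|$, and $M^p=0$ for $p>d$.

The composite $I^p\to I^{p+1}$ maps the $T$-summand into the summands with $T'\supsetneq T$. Indeed, a nonzero morphism $I_T(E)\to I_{T'}(E')$ requires $T\subset T'$. The component with $T'=T$ vanishes because $H^0(K_TI^p)$ lies in the image of $M^p$.

\emph{Step 2: homology over $\Delta$.} For a complex $\Delta$ on $V$, let $L_qM=L_q^\Delta M$ be the homology of the chain complex with terms
\[
\bigoplus_{U_0\subsetneq\cdots\subsetneq U_q\text{ in }\Delta}M(U_0).
\]
The boundary is the alternating sum of deletions, where deleting $U_0$ applies the map $M(U_0)\to M(U_1)$. The sequences \eqref{eq:ses} give long exact sequences, natural for inclusions of complexes. Since the maps of $\cA$ are injective, $I^0$ is the constant diagram $\cA(V)$. Therefore
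\begin{equation}\label{eq:L0}
L_0M^1=\cA(V)/\cA_\Delta .
\end{equation}
For $M=I_T(E)$, the chain complex is that of the order complex of $\Delta$ relative to the order complex of $\{U\in\Delta:U\cap T\ne\emptyset\}$. The first is a cone with apex $\emptyset$. The second deformation retracts, by $U\mapsto U\cap T$, onto the barycentric subdivision of $\Delta_T$. So, naturally in $\Delta$,
\begin{equation}\label{eq:LI}
L_qI^p=\bigoplus_T\tH_{q-1}(\Delta_T)\otimes E^p_T .
\end{equation}
Here $\tH$ is reduced simplicial homology over $\R$, with $\tH_{-1}(\{\emptyset\})=\R$.

\emph{Step 3: matchings.} For admissible $\Delta$ and $n\ge0$,
\begin{equation}\label{eq:match}
\tH_{n-1}(\Delta_T)\ne0\quad\Longrightarrow\quad n\le\nu(T)\le|T|/2 .
\end{equation}
This is the matching bound of H\`a and Van Tuyl (2008), and we recall the argument. Let $n\ge1$, and shrink $T$ until it is minimal with $\tH_{n-1}(\Delta_T)\ne0$. Take a vertex $v$ of $\Delta_T$. As $\Delta_T$ is not a cone, there is a missing pair $\{v,w\}\subset T$. The link of $v$ is $\Delta_{T'}$ for some $T'\subset T\setminus\{v,w\}$. The exact sequence
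\[
0=\tH_{n-1}(\Delta_{T\setminus v})\to\tH_{n-1}(\Delta_T)\to\tH_{n-2}(\Delta_{T'})
\]
and induction give $\nu(T')\ge n-1$. Hence $\nu(T)\ge n$.

\emph{Step 4: proof of (i).} Suppose the $T$-summand of $L_nI^{n+1}$ is nonzero. By \eqref{eq:match}, $n\le\nu(T)\le|T|/2$. By \eqref{eq:K} and \eqref{eq:E}, $|T|=n+1$. So $n\le1$, and $T$ is a missing set. In particular $L_nI^{n+1}=0$ for $n\ge2$. Downward induction with the exact sequence
\[
L_{n+1}M^{n+2}\to L_nM^{n+1}\to L_nI^{n+1}
\]
gives $L_2M^3=0$. So $L_1M^2\to L_1I^2$ is injective. Also $E_T^1=0$ for $|T|\ge2$. It follows from \eqref{eq:LI} that, for every complex on $V$, we have $L_1I^1=0$, so that $L_1M^2\to L_0M^1$ is injective.

For a missing set $F$, let $\Gamma^F\supset\Delta$ be the complex whose only missing set is $F$. Then $\cA_{\Gamma^F}=\cA^F$. The complexes $\Delta$ and $\Gamma^F$ agree on $F$, so their $F$-summands in \eqref{eq:LI} are identified.

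Let $u$ belong to the left side of \eqref{eq:P}, and let $\bar u$ be its class in \eqref{eq:L0}. This class becomes zero on passing to any $\Gamma^F$. So all its components in $L_0I^1$ vanish, and it comes from some $e\in L_1M^2$. By the second injectivity statement, $e$ also becomes zero on passing to any $\Gamma^F$. So all its components in $L_1I^2$ vanish. By the first injectivity statement $e=0$, and hence $u\in\cA_\Delta$.

\emph{Step 5: proof of (ii) and (iii).} Suppose \eqref{eq:K} fails at $(T,n)$, with $n$ as small as possible. For (ii), take as the missing sets of $\Delta$ some $n$ disjoint non-edges within $T$, together with the remaining singletons of $T$. For (iii), do the same if $n=0$. If $n\ge1$, split $T$ into $n$ blocks of size at least two and take all pairs within blocks.

In each case $\Delta_T$ is a join of $n$ discrete sets of size at least two. It has dimension $n-1$, and $\tH_{n-1}(\Delta_T)\ne0$. Moreover $\Delta_{T'}$ is a cone whenever $T'\not\subset T$. So $L_qI^p=0$ for all $q>n$. By downward induction on $p$, also $L_qM^p=0$ for all $q>n$. Consequently
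\begin{equation}\label{eq:ker}
L_nM^{n+1}=\ker\big(L_nI^{n+1}\to L_nI^{n+2}\big).
\end{equation}

Choose $e\ne0$ in the $T$-summand of $L_nI^{n+1}$. By Step 1, its image lies in summands with $T'\supsetneq T$, and these vanish. So $e\in L_nM^{n+1}$. Apply the connecting maps
\[
L_nM^{n+1}\to L_{n-1}M^n\to\cdots\to L_0M^1 .
\]
They are injective if $L_pI^p=0$ for $1\le p\le n$. A nonzero $T'$-summand of $L_pI^p$ would give $\nu(T')\ge p$ and $|T'|\ge2p\ge p+1$ by \eqref{eq:match}. Then \eqref{eq:K} would fail at $(T',p-1)$, contrary to the choice of $n$. So $e$ yields a nonzero class $\bar u\in\cA(V)/\cA_\Delta$, represented by some $u$.

It remains to show that $u\in\cA^F$ for each missing set $F$. Note that $|F|\le n+1<|T|$. The complex $(\Gamma^F)_{T'}$ is a cone unless $T'$ is $\emptyset$ or $F$, and in those two cases its dimension is at most $n-1$. So \eqref{eq:ker} also holds for $\Gamma^F$, and the $T$-summand for $\Gamma^F$ is zero. Hence $e$ becomes zero in $L_n^{\Gamma^F}M^{n+1}$. By naturality, $\bar u$ becomes zero in $\cA(V)/\cA^F$. Thus \eqref{eq:P} fails for $\Delta$.
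\end{proof}

\subsection{Two sampling lemmas}\label{sec:sample}

Fix $T$ with $m=|T|\ge2$, and let $0\le n\le m/2$. Then either $n\le m-2$ or $(m,n)=(2,1)$. A \emph{cochain} of degree $n$ is a family $c$ of real Borel functions on $X_{V\setminus T}\times X_P$, one for each $P\subset T$ with $|P|=n+1$. For each $b$ it extends linearly to $n$-chains. Call $c$ \emph{closed} if almost surely it vanishes on all boundaries in $C_n(\Omega_b[D])$. Call it \emph{exact} if, for some cochain $a$ of degree $n-1$, almost surely $c=a\circ\partial$ on $C_n(\Omega_b[D])$. Let $\cH_T^n$ be the space of closed cochains modulo exact ones.

Only countably many tuples can be formed from distinct terms of a sample, and each has a product law. So these almost sure identities are the same as the corresponding almost everywhere identities on $\Omega$, or on its rectangles. Hence
\begin{equation}\label{eq:ident}
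\cH^n_T\cong H^{n+1}(K_T\cA)\quad\text{if }n\le m-2,\qquad\quad
\cH^1_T\cong\mathcal R^T/\cA^T\quad\text{if }m=2,
\end{equation}
where $\mathcal R^{\{i,j\}}$ is the space of logarithms of densities satisfying \eqref{eq:cross} inside $\Omega$.

If finitely or countably many independent draws from the $\mu_i$ are added to a sample $D$, the result is again a sample. We call it an \emph{enlargement} of $D$.

\begin{lemma}\label{lem:twin}
Let $D^+$ be an enlargement of $D$. Almost surely, every finite subset of $\Omega_b[D^+]$ can be carried into $\Omega_b[D]$ by coordinatewise maps that fix all values belonging to $D$. Consequently, almost surely, every face of $\Sigma(\Omega_b[D^+])$ with all its vertices in $D$ is a face of $\Sigma(\Omega_b[D])$, and each map $\tH_r(\Omega_b[D])\to\tH_r(\Omega_b[D^+])$ is injective.
\end{lemma}

\begin{proof}
Represent each coordinate value of the finite set by one term of $D^+$, chosen in $D$ when possible. By countability, it suffices to treat one fixed finite family $\eta$ of old terms, one fixed finite family $\zeta$ of new terms, and one fixed list of tuples of these terms that are required to lie in $\Omega_b$. The requirement reads $\zeta\in J(b,\eta)$ for a Borel family of sets $J(b,\eta)$. By Fubini's theorem, $J(b,\eta)$ almost surely has positive measure on this event. The unused terms of $D$ supply infinitely many independent copies of $\zeta$, and one of them falls in $J(b,\eta)$. Replace $\zeta$ by that copy. The consequences follow because coordinatewise maps commute with $\partial$.
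\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose $\Omega$ is $(T,r)$-acyclic for $0\le r<n$.
\begin{itemize}
\item[(i)] If $\Omega$ is $(T,n)$-acyclic, then $\cH^n_T=0$.
\item[(ii)] If $m\ge3$ and $n\ge1$, suppose also that $\Omega$ is $(T\setminus i,n-1)$-acyclic for each $i\in T$. If $\cH^n_T=0$, then $\Omega$ is $(T,n)$-acyclic.
\end{itemize}
\end{lemma}

\begin{proof}
We first construct measurable fillings. Let $x\in X_P$ have law $\mu_P$, independently of $(b,D)$, where $|P|=r+1$. Let $D+x$ be the enlargement of $D$ by the coordinates of $x$. For $r=-1,0,\ldots$ in turn, and on the event that $x$ is a face of $\Sigma(\Omega_b[D+x])$, we seek a chain $h(x)=h(b,D,x)\in C_{r+1}(\Omega_b[D+x])$ with
\begin{equation}\label{eq:h}
\partial h(x)=z(x),\qquad\text{where }z(x)=x-h(\partial x).
\end{equation}
Here $h$ is extended linearly. By Lemma~\ref{lem:twin}, each facet $x'$ of $x$ is almost surely a face of $\Sigma(\Omega_b[D+x'])$. So $z(x)$ is defined by the previous stage, and \eqref{eq:h} at that stage shows that $z(x)$ is a cycle. Since $D+x$ is a sample, $z(x)$ is almost surely a boundary if $r=-1$ or if $\Omega$ is $(T,r)$-acyclic.

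Enumerate the formal rational chains in the terms of $D+x$. Let $h(x)$ be the first one that lies in $C_{r+1}(\Omega_b[D+x])$ and solves \eqref{eq:h}, and let $h(x)=0$ if there is none. This choice is Borel. It is decided by countably many events, each saying that a tuple lies in $\Omega$ or that two terms are equal. We have now defined $h$ in degrees below $n$, and $z$ in degree $n$.

We next prove (i). Here $h$ is also defined in degree $n$. Let $c$ be closed. Applied to the sample $D+x$, closedness gives $c(x)=c(h(\partial x))$ almost surely when $x$ is an $n$-face. By Lemma~\ref{lem:twin}, for almost every $(y,b)\in\Omega$ and almost every $D$, each $y_P$ is a face of $\Sigma(\Omega_b[D+y_P])$. By Fubini's theorem we can fix a value of $D$ for which both statements hold almost everywhere in the other variables. Then $a=c\circ h$ is a cochain, and $c=a\circ\partial$ almost everywhere on $\Omega$. So $c$ is exact.

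To prove (ii), we first show that every enlargement almost surely induces an isomorphism on $\tH_n$. Lemma~\ref{lem:twin} gives injectivity. Since chains are finite, it suffices to prove surjectivity when one new value $v$ is added, say in coordinate $i$.

Suppose $n\le m-2$. By Lemma~\ref{lem:twin}, the new faces are exactly those containing $v$. So the cokernel embeds in the reduced homology of degree $n-1$ of the link of $v$. This link is the complex of a sampled section with free coordinates $T\setminus i$. That homology vanishes, trivially if $n=0$ and by hypothesis otherwise.

Suppose $(m,n)=(2,1)$. Given a cycle, use Lemma~\ref{lem:twin} to replace $v$ by some $v'\in D_i$. The cycle changes by $\sum_yt_y\{(v,y)-(v',y)\}$, where $\sum_yt_y=0$. This is a combination of boundaries of rectangles, so surjectivity follows again.

Now suppose that $\tH_n(\Omega_b[D])\ne0$ with positive probability. Extract a basis of this space greedily from the enumeration of formal chains. Let $\alpha$ be the first coordinate functional, with $\alpha=0$ if the space is zero. Through the isomorphisms just obtained, $\alpha$ extends to every enlargement. Put
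\[
c_D(b,x)=\alpha([z(x)])
\]
for $n$-faces $x$, and put $c_D=0$ wherever this is undefined. As before, this function is Borel in $(b,D,x)$.

Let $D'$ be an independent sample. Almost surely, every $n$-face $x$ of $\Sigma(\Omega_b[D'])$ is a face of $\Sigma(\Omega_b[D+x])$, by Lemma~\ref{lem:twin} applied within $D\cup D'$. For every $n$-cycle $w$ of $\Omega_b[D']$ we have $z(w)=w-h(\partial w)=w$. So $c_D(b,w)=\alpha([w])$, computed through
\[
\tH_n(\Omega_b[D'])\cong\tH_n(\Omega_b[D\cup D'])\cong\tH_n(\Omega_b[D]).
\]
Fix a value of $D$ for which this holds for almost all $(b,D')$, and for which $\alpha\ne0$ on a set of $b$ of positive measure. Then $c_D$ vanishes almost surely on boundaries, so it is closed. With positive probability it is nonzero on some cycle, so it is not exact. Hence $\cH_T^n\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:match}}

\begin{proof}
We first show that (c) is equivalent to
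\begin{equation}\label{eq:star}
\cH_T^n=0\qquad\text{whenever }|T|\ge2\text{ and }0\le n\le\nu(T).
\end{equation}
Lemma~\ref{lem:transfer}(i) gives one direction. The other follows from Lemma~\ref{lem:transfer}(ii) by induction on $n$, because $\nu(T\setminus i)\ge\nu(T)-1$. By \eqref{eq:ident}, condition \eqref{eq:star} says that \eqref{eq:K} holds and that $\mathcal R^F=\cA^F$ for every non-edge $F$ of $G_0$.

We then show that \eqref{eq:star} implies (a). Let $f$ be inner Markov for $G$, and write
\[
\log f(x,x_0)=u(x)+x_0v(x).
\]
Both $u$ and $v$ lie in $\mathcal R^F=\cA^F$ for each non-edge $F\subset V$ of $G$. If $i$ is not adjacent to $0$, then \eqref{eq:cross} says that $v$ is almost everywhere constant on almost every section in direction $i$. So $v\in\cA(V\setminus i)$; a Borel version is obtained by averaging $\arctan v$ over these sections. By Lemma~\ref{lem:alg}(i), $u$ is a sum of functions of cliques within $V$. By the same lemma, $v$ is a sum of functions of cliques made of neighbours of $0$. So $f$ is outer Markov.

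Clearly (a) implies (b). Finally, assume (b). The graph whose only non-edge is $F$ gives $\mathcal R^F=\cA^F$ for each non-edge $F$ of $G_0$. Let $\Delta$ be admissible with disjoint missing sets, and let $v$ belong to the left side of \eqref{eq:P}. Take as the non-edges of $G$ the missing pairs, together with $\{0,i\}$ for each missing singleton $\{i\}$. Then $\exp\{x_0v(x)\}$ is inner Markov, and hence outer Markov. Subtract the logarithm of its factorization at $x_0=0$ from that at $x_0=1$. Only cliques containing $0$ remain, so $v\in\cA_\Delta$. Lemma~\ref{lem:alg}(ii) now gives \eqref{eq:K}, and so \eqref{eq:star} holds.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:all} and Corollary \ref{cor:classical}}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $G_0$ have no edges, so that $\nu(T)=\lfloor|T|/2\rfloor$. Theorem~\ref{thm:match} and its proof show that (b), (c) and \eqref{eq:star} are equivalent. The intersection property is \eqref{eq:P} for the complexes whose missing sets are all singletons. The rest of (a) says that $\mathcal R^F=\cA^F$ for all pairs $F$, and that \eqref{eq:P} holds for the complexes whose missing sets are all pairs. By parts (i) and (iii) of Lemma~\ref{lem:alg}, (a) is therefore also equivalent to \eqref{eq:star}.
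\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:classical}]
A density extended by zero satisfies \eqref{eq:cross} exactly when its two sides vanish together and agree when they are positive. Every pair $\{0,i\}$ is separable in $\Omega\times\{0,1\}$. So a density on this domain is pairwise Markov for $G$ if and only if $G$ contains $G_\Omega$ and the density is inner Markov. Likewise, it factorizes if and only if the indicator of its domain factorizes and the density is outer Markov.

Conditions (i) and (ii) are therefore sufficient, by Theorem~\ref{thm:match} with $G_0=G_\Omega$. The same theorem shows that (ii) is necessary. For the necessity of (i), take the constant density and the graph $G_\Omega$ with $0$ added as an isolated vertex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:euclid}}

\begin{proof}
In this proof a section is an intersection with an axis-parallel affine subspace, and the empty set counts as connected.

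\emph{Step 1: orthants.} Let $O\subset\R^\ell$ be open, with all sections of dimension at least one connected. Sets of this kind were studied, in the bounded definable case, by Basu, Gabrielov and Vorobjov (2013). We claim that if $O$ meets each of the $2^\ell$ closed orthants with apex $p$, then $p\in O$.

This is clear for $\ell=1$. For $\ell\ge2$, let $O^\pm$ be the projection of $O\cap\{\pm(x_\ell-p_\ell)\ge0\}$ on the first $\ell-1$ coordinates. It is open. If two relatively closed sets have connected union and connected intersection, then each is connected. Applying this to the two halves of a section of $O$ shows that all sections of $O^\pm$ are connected. By induction, both $O^+$ and $O^-$ contain $(p_1,\ldots,p_{\ell-1})$. So the line through $p$ in direction $\ell$ meets $O$ on both sides of $p$, or at $p$. It meets $O$ in an interval, and hence $p\in O$.

\emph{Step 2: two dimensions.} Let $Z\subset\R^2$ be open and connected. The points of an open box in $Z$ are edges in one component of $\Sigma(Z)$. So the component of a point is locally constant, and $\tH_0(Z)=0$.

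Let $u:Z\to\R$ be any function that vanishes on the boundaries of all rectangles. The open sets $Z^y=\{x:(x,y)\in Z\}$ cover an open interval, and $u(\cdot,y)-u(\cdot,y')$ is constant on $Z^y\cap Z^{y'}$. An interval is simply connected, so there is a function $g$ on it such that $u(\cdot,y)-g$ is locally constant on $Z^y$ for every $y$. Define $g'$ in the same way for the second coordinate. Then $u(x,y)-g(x)-g'(y)$ is constant on every open box in $Z$, and hence on $Z$. So $u$ vanishes on all cycles. This proves $\tH_1(Z)=0$.

\emph{Step 3: higher dimensions.} Let $Z\subset\R^m$ be open and nonempty, with all sections of dimension at least two connected. We show by induction on $m\ge2$ that $\Sigma(Z)$ has no reduced homology in degrees $n\le m-2$. Step 2 covers $m=2$, so let $m\ge3$.

Let $Z_t\subset\R^{m-1}$ be the section at $x_m=t$, and put $O=\bigcup_tZ_t$. Every section of $O$ of dimension at least one is the projection of a section of $Z$ of dimension at least two, so it is connected. The complex $\Sigma(Z)$ is obtained from $\Sigma(O)$ by attaching a cone over each nonempty $\Sigma(Z_t)$. This gives an exact sequence
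\[
\bigoplus_t\tH_n(\Sigma(Z_t))\to\tH_n(\Sigma(O))\to\tH_n(\Sigma(Z))\to\bigoplus_t\tH_{n-1}(\Sigma(Z_t)).
\]
By induction, the last term vanishes for $n\le m-2$, and the second vanishes for $n\le m-3$. It remains to show that the first map is onto when $n=m-2$.

A cycle of that degree is a finitely supported function $z$ on $O$ with zero sum along every axis-parallel line. Draw all axis-parallel hyperplanes through the points of its support. The function $\Phi(p)=\sum_{y\le p}z(y)$ takes a constant value $\Phi_Q$ inside each cell $Q$ of this grid, and vanishes inside the unbounded cells. Comparing cumulative sums gives
\[
z=\sum_Q\Phi_Q\,\zeta_Q,\qquad\text{where }\zeta_Q=\bigotimes_i(\delta_{s_i}-\delta_{t_i})\text{ for }Q=\prod_i[s_i,t_i].
\]
The sum of $z$ over any orthant with apex inside $Q$ is $\pm\Phi_Q$. So if $\Phi_Q\ne0$, the support of $z$ meets every closed orthant with apex in $Q$. By Step 1, $Q\subset O$. Being compact, $Q$ can be subdivided into boxes, each lying in one of the open sets $Z_t$. The cycle $\zeta_Q$ is the sum of the cycles of these boxes. So the first map is onto.

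\emph{Step 4: sampling.} Steps 2 and 3 give $\tH_n(\Omega_b)=0$ for every section with $m\ge2$ free coordinates and every $n\le m/2$. Almost surely each $D_i$ is dense. Since $\Omega_b$ is open, any finite chain in $\Omega_b$ can then be carried into $\Omega_b[D]$ by slightly moving those coordinate values that are not in $D$. So a cycle of $\Omega_b[D]$ that bounds in $\Omega_b$ also bounds in $\Omega_b[D]$. This proves Theorem~\ref{thm:all}(c).
\end{proof}

\subsection{Proofs of Proposition \ref{prop:pareto} and Remark \ref{rem:zw}}\label{sec:last}

\begin{proof}[Proof of Proposition \ref{prop:pareto}]
Suppose $\mathbf W$ exists, and fix $k\in B$. Conditioning on the product set $\{y\in(0,\infty)^d:y_k>1\}\subset\Omega$ preserves the conditional independence. So
\[
\lambda(a,b,c)\,\lambda(a',b,c')=\lambda(a,b,c')\,\lambda(a',b,c)
\]
when $b_k>1$, and by homogeneity for all $b$.

Let $S_A^1=(0,1]^{A}$ and $S_A^2=(0,\infty)^{A}\setminus S_A^1$, and define $S_C^1,S_C^2$ similarly. For $b\in(0,1]^B$, let $\lambda_{st}(b)$ be the integral of $\lambda(\cdot,b,\cdot)$ over $S_A^s\times S_C^t$. Integrating the last display gives $\lambda_{11}\lambda_{22}=\lambda_{12}\lambda_{21}$.

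Let $w_{st}(b)$ be the density of the absolutely continuous part of $P(\mathbf W_A\in S_A^s,\mathbf W_B\in db,\mathbf W_C\in S_C^t)$. Conditional independence gives $w_{11}w_{22}=w_{12}w_{21}$ almost everywhere. There is a constant $\kappa>0$ such that $w_{st}=\kappa\lambda_{st}\in(0,\infty)$ almost everywhere for $(s,t)\ne(1,1)$. Hence $w_{11}=\kappa\lambda_{11}$, and $\lambda$ is integrable over $(0,1]^d$. But by homogeneity its integral over $(0,1]^d\setminus(0,\varepsilon]^d$ is $(\varepsilon^{-1}-1)\int_\Omega\lambda$, which is unbounded as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:zw}]
On a product set $S_i\times S_j\times S_B\subset\Omega$ of positive probability, conditional independence is equivalent to \eqref{eq:cross} holding almost everywhere there. Product sets of probability zero contain only a null set of rectangles. So it suffices to find countably many product subsets of $\Omega$ such that the four corners of any rectangle in $\Omega$ lie together in one of them.

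Let the corners $(x_i,x_j,b)$, $(x_i,x_j',b)$, $(x_i',x_j,b)$ and $(x_i',x_j',b)$ lie in the members $P_k\times Q_k\times B_k$, $k=1,\ldots,4$, of the given countable family. Then
\[
\{(P_1\cap P_2)\cup(P_3\cap P_4)\}\times\{(Q_1\cap Q_3)\cup(Q_2\cap Q_4)\}\times\bigcap_kB_k
\]
contains all four corners and lies in $\Omega$. There are countably many sets of this form.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Basu, S., Gabrielov, A., and Vorobjov, N. (2013). Monotone functions and maps. \emph{Revista de la Real Academia de Ciencias Exactas, F\'isicas y Naturales, Serie A}, 107:5--33.
\item Chandgotia, N. (2017). Generalisation of the Hammersley--Clifford theorem on bipartite graphs. \emph{Transactions of the American Mathematical Society}, 369:7107--7137.
\item Chandgotia, N. and Meyerovitch, T. (2016). Markov random fields, Markov cocycles and the 3-colored chessboard. \emph{Israel Journal of Mathematics}, 215:909--964.
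\item Emerson, G. (2026). On the complexity of the compatibility problem for succinctly encoded conditional distributions. arXiv:2608.31120.
\item Engelke, S. and Hitz, A. S. (2020). Graphical models for extremes (with discussion). \emph{Journal of the Royal Statistical Society, Series B}, 82:871--932.
\item Engelke, S., Ivanovs, J., and Strokorb, K. (2022). Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.
\item Geiger, D., Meek, C., and Sturmfels, B. (2006). On the toric algebra of graphical models. \emph{Annals of Statistics}, 34:1463--1492.
\item H\`a, H. T. and Van Tuyl, A. (2008). Monomial ideals, edge ideals of hypergraphs, and their graded Betti numbers. \emph{Journal of Algebraic Combinatorics}, 27:215--245.
\item Hammersley, J. M. and Clifford, P. (1971). Markov fields on finite graphs and lattices. Unpublished manuscript.
\item Herzog, J. and Hibi, T. (2005). Distributive lattices, bipartite graphs and Alexander duality. \emph{Journal of Algebraic Combinatorics}, 22:289--302.
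\item Hochster, M. (1977). Cohen--Macaulay rings, combinatorics, and simplicial complexes. In \emph{Ring Theory II}, pages 171--223. Dekker.
\item Kahle, T. and Sullivant, S. (2024). Lattice supported distributions and graphical models. arXiv:2411.03139.
\item Lov\'asz, L. and Szegedy, B. (2006). Limits of dense graph sequences. \emph{Journal of Combinatorial Theory, Series B}, 96:933--957.
\item Moussouris, J. (1974). Gibbs and Markov random systems with constraints. \emph{Journal of Statistical Physics}, 10:11--33.
\item Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. \emph{Journal of Causal Inference}, 3:97--108.
\item Reisner, G. A. (1976). Cohen--Macaulay quotients of polynomial rings. \emph{Advances in Mathematics}, 21:30--49.
\item Yanagawa, K. (2000). Alexander duality for Stanley--Reisner rings and squarefree $\mathbb N^n$-graded modules. \emph{Journal of Algebra}, 225:630--645.
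\item Zhang, Y. and Wang, L. (2020). Conditional independence beyond domain separability: Discussion of Engelke and Hitz (2020). arXiv preprint.
\end{list}

\end{document}
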